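\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\calf}{\mathcal{F}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lag}{\mathsf{L}}
\newcommand{\tb}{\tilde b}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title{A Convergence Theorem for Least Squares in\\ Dynamic Regression with Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
For a nonrandom design the least squares estimator always has an almost sure limit, and a coefficient is strongly consistent exactly when it is weakly consistent. Under feedback this can fail, and the usual sufficient conditions restrict the growth or the collinearity of the regressors. We prove that no such restriction is needed for a linear time-invariant system without explosive roots. The inputs may be any nonrandom sequence, and unit roots of any multiplicity are allowed. The errors are martingale differences with bounded conditional moments of order greater than four, or greater than two if the inputs grow polynomially. We identify the limit, give a necessary and sufficient condition for the consistency of each linear functional, and obtain a rate which depends only on the information about that functional. For scalar autoregressions the same limit holds with explosive roots if the inputs grow subexponentially. Examples show that it can fail for every explosive autoregression with exponential inputs, and that the exponent four cannot be lowered. The results follow from a single theorem which also admits nonlinear feedback.

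\section{Introduction}

Consider the linear model
\begin{equation}\label{eq.model}
y_n = x_n^T\beta + u_n, \quad n \geq 1,
\end{equation}
where the $u_n$ are martingale differences for a filtration $\{\calf_n\}$ and $x_n \in \real^p$ is $\calf_{n-1}$-measurable. Put $A_n = \sum_{i \leq n} x_ix_i^T$, and let $b_n = A_n^{-1}\sum_{i\leq n} x_iy_i$ be the least squares estimator.

For nonrandom $x_n$ the consistency problem is solved. Following \cite{drygas} and \cite{at76}, it was shown by \cite{lrw} that $\ell^Tb_n$ is strongly consistent as soon as $\ell^TA_n^{-1}\ell \to 0$, however slowly. This is also the condition for weak consistency. \cite{almudevar} seeks the same rule for controlled models: the estimator should always converge, consistency should be decided one coefficient at a time, and weak consistency should imply strong consistency. That paper works under a condition of \cite{ch}, which limits collinearity. It requires $A_n^{-1}\operatorname{diag}\{g(A_n(t,t))\}$ to be bounded for a nondecreasing $g$ with $\int^\infty g^{-2} < \infty$.

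Some condition is unavoidable. \cite{lw82} proved strong consistency when
\begin{equation}\label{eq.lw}
\lambda_{\min}(A_n) \to \infty \quad\mbox{and}\quad \log\lambda_{\max}(A_n) = o(\lambda_{\min}(A_n)),
\end{equation}
and showed by example that the second requirement cannot simply be dropped. Condition \eqref{eq.lw} remains the standard one; see \cite{liuli} and \cite{khamaru}. In their example, however, the regressors depend on past errors through weights that change with time. It does not settle the question for the classical dynamic regression
\begin{equation}\label{eq.arx}
y_n = \phi_1y_{n-1} + \cdots + \phi_qy_{n-q} + \gamma^Tz_n + u_n,
\end{equation}
with nonrandom inputs $z_n$, or for a plant under a fixed linear controller.

We show that for these models the fixed design theorem survives. Suppose \eqref{eq.arx} has no explosive root, and let $\Sigma_z = \lim_n(\sum_{i\leq n}z_iz_i^T)^{-1}$. Under moment conditions on the errors alone, the estimates satisfy
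\begin{equation}\label{eq.arxlimit}
\hat\phi_n \to \phi, \qquad \hat\gamma_n \to \gamma + \sum_{i=1}^\infty \Sigma_z z_iu_i \qquad a.s.
\end{equation}
Thus $\hat\gamma_n$ has the limit it would have if $\phi$ were known. The estimator is strongly consistent if and only if $\sum_i (c^Tz_i)^2 = \infty$ for every $c \neq 0$.

The closest earlier results are of two kinds. Those valid at every parameter restrict the design. \cite{at79} bound the eigenvalue ratio of $A_n$, \cite{lw83} treat all autoregressions without inputs, \cite{wei} weakens \eqref{eq.lw} for weakly correlated regressors, and \cite{nielsen} treats vector autoregressions with polynomial and periodic deterministic terms. The Bayesian argument of \cite{sternby} and \cite{rs} places no restriction on the design. It requires Gaussian errors, and it applies only outside an unspecified Lebesgue null set of parameters. It therefore gives no conclusion for a specified model, or for the class of unit root models. To our knowledge \eqref{eq.arxlimit} is new even for a specified stable autoregression.

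The proof rests on two observations. First, over a block of times $(N/2,N]$ feedback disturbs $\ell^Tb_n$ by an amount governed by the recent \emph{decrease} in its nominal variance. These decreases are summable, however slowly the variance itself decays. Second, the fitted values of the nonrandom part of the design cannot align with a process whose energy is spread out in time, even if that process is chosen with knowledge of the errors (Lemma \ref{lem.cross}). Together these remove the logarithm in \eqref{eq.lw}.

Section \ref{sec.main} gives the general theorem, which does not assume linear dynamics. Section \ref{sec.linear} applies it to time-invariant systems and to \eqref{eq.arx}. Section \ref{sec.sharp} shows that the restrictions on roots and moments are needed. All proofs are deferred to the appendices.

\section{Main Result}\label{sec.main}

Throughout, $N = 2^k$, and \emph{block $k$} is the set of integers in $(N/2,N]$. For $0 \leq j \leq k$, the \emph{intervals of generation $j$} are the $2^j$ consecutive intervals of equal length which partition $\{1,\ldots,N\}$. We write $\preceq$ for the positive semidefinite order. A random sequence $\Xi_k$ is \emph{moderate} if $\Xi_k = \Lambda Y_k$, where $\Lambda \geq 1$ is a finite random variable, $Y_k \geq 1$, and $\sup_k E[Y_k^s] < \infty$ for every $s$. We make the following assumptions on \eqref{eq.model}.

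\begin{itemize}
\item[(A1)] There are constants $r>2$ and $C$ such that $E[|u_n|^r \mid \calf_{n-1}] \leq C$ for all $n$.
\item[(A2)] $x_n = d_n + v_n$ with $d_n$ nonrandom. There are nonrandom matrices $G_k \succeq 0$ and a constant $\rho>1$ such that $G_{k+1} \succeq \rho G_k$ for $k \geq 1$, and
\[
B_n = \sum_{i\leq n} d_id_i^T + G_k, \qquad n \mbox{ in block } k,
\]
is nonsingular for large $n$.
\item[(A3)] There are $\theta > 1/r$ and a moderate sequence $\Xi_k$ such that, a.s.\ for all large $k$,
\[
\sum_{i\in I} v_iv_i^T \preceq \Xi_k^2\, 2^{-2j\theta}\, G_k
\]
for every interval $I$ of every generation $j$ with $2^j \leq \log(e + \tr B_N)$.
\item[(A4)] $G_k \preceq \Xi_k^2 A_{N/2}$ a.s.\ for all large $k$.
\end{itemize}

The matrix $G_k$ measures the size of the feedback term $v_n$. Assumption (A3) says that this term is no larger than $G_k$ and is not concentrated in a short time. Assumption (A4) says that the design carries that much information in the directions where feedback acts. No excitation is assumed in any other direction.

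Since $B_n$ is nondecreasing, $\Sigma = \lim_n B_n^{-1}$ exists. We show in Lemma \ref{lem.weights} that its range is
\[
\caln = \Big\{ c \in \real^p : G_kc = 0 \mbox{ for all } k, \ \ \sum_i (c^Td_i)^2 < \infty \Big\}.
\]

\begin{theorem}\label{thm.main}
Under (A1)--(A4) the following hold.
\begin{enumerate}[label=(\roman*)]
\item Almost surely $A_n$ is eventually nonsingular, and $A_n^{-1} \to \Sigma$.
\item $b_n \to \beta + \sum_{i=1}^\infty \Sigma d_iu_i$ a.s., and $\sum_i \Sigma d_id_i^T\Sigma = \Sigma$.
\item Let $\ell \neq 0$ be orthogonal to $\caln$, and put $\pi_n = \ell^TB_n^{-1}\ell$. Then $\pi_n \to 0$ and, for every $\kappa > 1/r$,
\[
\ell^T(b_n-\beta) = o\big(\pi_n^{1/2}\,|\log \pi_n|^{\kappa}\big) \quad a.s.
\]
\item Suppose also that $E[u_n^2\mid\calf_{n-1}] \geq \sigma^2$ for a constant $\sigma>0$. Then for each $\ell$ these are equivalent: $\ell^Tb_n$ is strongly consistent; $\ell^Tb_n$ is weakly consistent; $\ell^TA_n^{-1}\ell \to 0$ a.s.; $\ell$ is orthogonal to $\caln$.
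\end{enumerate}
\end{theorem}

Taking $v_n=0$ and $G_k = 0$ gives the fixed design theorem, although \cite{lrw} need only second moments for that case.

\subsection{Nonlinear Feedback}

Suppose the $v_n$ lie in a fixed subspace with orthogonal projection $\Pi$, and are otherwise arbitrary functions of the past. Assume (A1), and suppose that almost surely $A_n$ is eventually nonsingular and
\[
\sum_{i\leq n}\|v_i\|^s = O(n), \qquad \Pi A_n^{-1}\Pi = O(1/n), \qquad \mbox{where } \frac1r+\frac1s<\frac12 .
\]
Take $G_k = N\Pi$. Any null vector of $B_n$ is a null vector of $A_n$, which gives (A2). H\"older's inequality gives (A3) with $\theta = 1/2-1/s$, and the bound on $\Pi A_n^{-1}\Pi$ gives (A4). For example, Theorem \ref{thm.main} applies to any regression on bounded functions of the past together with nonrandom inputs, provided the coefficients of the former are persistently excited in this sense. The inputs may be as weak or as collinear as we please.

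\section{Linear Dynamic Systems}\label{sec.linear}

For time-invariant linear systems, conditions (A3) and (A4) can be proved. We use the following model.

\begin{itemize}
\item[(B1)] $u_n$ is a coordinate of a martingale difference sequence $\eps_n \in \real^m$. For constants $\sigma>0$, $r>2$ and $C$,
\[
E[\eps_n\eps_n^T\mid\calf_{n-1}] \succeq \sigma^2 I_m, \qquad E[\|\eps_n\|^r\mid\calf_{n-1}] \leq C.
\]
\item[(B2)] $x_n = d_n + \sum_{j=1}^{n-1}H_j\eps_{n-j}$ with $d_n$ and $H_j$ nonrandom, and $E[A_n]$ is nonsingular for some $n$.
\item[(B3)] The matrices $W_n = \sum_{j<n}H_jH_j^T$ satisfy $W_{2n}\preceq CW_n$ for all large $n$.
\item[(B4)] Either $r>4$, or $\|d_n\|$ grows at most polynomially.
\end{itemize}

\begin{theorem}\label{thm.linear}
Under (B1)--(B4) all conclusions of Theorem \ref{thm.main} hold, with $G_k = NW_N$ and
\[
\caln = \Big\{c : \sum_i E[(c^Tx_i)^2] < \infty\Big\}.
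\]
In (iii) we may take $\pi_n = \ell^T(E[A_n])^{-1}\ell$. Condition (B3) holds whenever $H_j = C_1F^{j-1}C_2$ for matrices $C_1,F,C_2$ such that $F$ has spectral radius at most one.
\end{theorem}

The theorem covers each equation of a nonexplosive vector autoregression with inputs, including cointegrated and seasonally integrated ones. It covers a plant which tracks an arbitrary reference signal under a fixed linear controller, if the closed loop is not explosive. Condition (B3) also allows filters of infinite order, such as a fractionally integrated regressor. Random inputs independent of the errors are handled by conditioning.

\subsection{Autoregression with Exogenous Inputs}

We return to \eqref{eq.arx}. Write $1-\sum_{j}\phi_js^j = \prod_{j=1}^q(1-\mu_js)$, and call the model \emph{explosive} if some $|\mu_j|>1$.

\begin{theorem}\label{thm.arx}
Suppose the errors of \eqref{eq.arx} satisfy (B1) with $\eps_n=u_n$, the initial values and inputs are nonrandom, and $\sum_{i\leq n}z_iz_i^T$ is nonsingular for some $n$. Then \eqref{eq.arxlimit} holds in each of the following cases.
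\begin{enumerate}[label=(\roman*),noitemsep]
\item The model is not explosive, and $r>4$.
\item The model is not explosive, and $\|z_n\|$ grows at most polynomially.
\item The roots are arbitrary, $r>4$, and $\log^+\|z_n\| = o(n)$.
\end{enumerate}
In each case weak and strong consistency of $\ell^T\hat\gamma_n$ are both equivalent to $\Sigma_z\ell = 0$.
\end{theorem}

To illustrate, let $z_n = (1,\,1+I\{n\in S\})^T$, where $S$ is an infinite set with $s_n = O(\log n)$ elements up to $n$. Here an input is held at a constant level apart from rare interventions. Then $\lambda_{\min}(A_n)\leq s_n$ and $\lambda_{\max}(A_n)\geq n$, so \eqref{eq.lw} fails. The diagonal entry of $A_n^{-1}$ for the intercept is at least $1/s_n$, so the condition of \cite{ch} also fails in these coordinates. Theorem \ref{thm.arx} gives strong consistency however sparse $S$ may be.

\section{Explosive Roots and Heavy Tails}\label{sec.sharp}

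With four or more moments set aside, the case omitted from Theorem \ref{thm.arx} is that of an explosive root together with an exponentially large input. The conclusion can fail there, whatever the explosive polynomial.

\begin{theorem}\label{thm.explosive}
Let $\phi$ be explosive, let the errors be independent $N(0,1)$, and let $\gamma$ and the initial values be zero. There are nonrandom inputs of exponential growth such that $\Sigma_z=0$ and $A_n^{-1}\to0$ a.s., but $\hat\phi_n$ converges a.s.\ to a constant different from $\phi$.
\end{theorem}

Hence, for Gaussian errors, \eqref{eq.arxlimit} holds for all inputs and all $\gamma$ if and only if the model is not explosive. The mechanism is akin to the inconsistency of vector autoregressions with a common explosive root \citep{pm}.

The fourth moment is also a real threshold. It has no counterpart for fixed designs.

\begin{theorem}\label{thm.tails}
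Let the $u_n$ be i.i.d.\ with mean zero and a finite moment of some order greater than two, and suppose $\limsup_{t\to\infty}t^4P(|u_1|>t)=\infty$. There is a model \eqref{eq.arx} with $q=1$, $\phi_1=0$ and three nonrandom inputs for which $\Sigma_z=0$ and $b_n\to\beta$ in probability, but $\limsup_n\|b_n\|=\infty$ a.s.
\end{theorem}

We do not settle the borderline case of exactly four moments. Nor do we give a criterion for consistency when explosive roots and exponential inputs occur together.

\newpage
\appendix

\section{Proof of Theorem \ref{thm.main}, with Technical Lemmas}

The letter $C$ denotes nonrandom constants which do not depend on $n$ or $k$. We write $\|\cdot\|_s$ for the $L_s$ norm of the length of a random vector. We use two published inequalities.

First, for Hilbert space valued martingale differences $\xi_i$ and $s\geq2$ \citep[Theorem 4.1]{pinelis},
\begin{equation}\label{eq.rosenthal}
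\Big\|\sup_n\big\|\sum_{i\leq n}\xi_i\big\|\Big\|_s \leq C_s\Big\|\big(\sum_iE[\|\xi_i\|^2\mid\calf_{i-1}]\big)^{1/2}\Big\|_s + C_s\Big\|\sup_i\|\xi_i\|\Big\|_s .
\end{equation}
Under (A1) it follows that, for predictable $w_i$ and a constant $w$,
\begin{equation}\label{eq.transform}
\sum_i\|w_i\|^2\leq w^2 \quad\mbox{implies}\quad \Big\|\sup_n\big\|\sum_{i\leq n}w_iu_i\big\|\Big\|_r\leq Cw.
\end{equation}
Second, suppose $r>2$, $\pi_n\downarrow\pi_\infty$, and $\|S_n-S_m\|_r\leq(\pi_m-\pi_n)^{1/2}$ for all $m\leq n$. Then \citep[Theorem 1]{moricz}
\begin{equation}\label{eq.moricz}
\Big\|\sup_{n\geq m}|S_n-S_m|\Big\|_r\leq C_r(\pi_m-\pi_\infty)^{1/2}.
\end{equation}

Let $X_n$, $D_n$ and $V_n$ be the matrices with rows $x_i^T$, $d_i^T$ and $v_i^T$, $i\leq n$. A subscript $I$ selects the rows in $I$ instead, and $u$ is the vector of errors of the appropriate length. Put $|c|_k=(c^TG_kc)^{1/2}$. Fix $n_0=2^{k_0}$, $k_0 \geq 1$, with $B_{n_0}$ nonsingular. For $n\geq n_0$ and $\ell\neq0$ define
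\[
\tb_n=B_n^{-1}D_n^Tu,\qquad g_n=B_n^{-1}\ell,\qquad \pi_n=\ell^Tg_n,\qquad a_n=D_ng_n .
\]
We extend $a_n$ by zeros to an infinite sequence, so that $\ell^T\tb_n=\sum_ia_n(i)u_i$. The plan is to show that $b_n-\beta-\tb_n$ is negligible. The first two lemmas concern $\tb_n$ alone. They adapt the fixed design arguments of \cite{lrw} and \cite{lw84}.

\begin{lemma}\label{lem.weights}
Let $n$ be in block $k>k_0$, and let $n_0\leq m\leq n$. Then
\[
\|a_n\|^2+|g_n|_k^2=\pi_n,\qquad \|a_n-a_m\|^2\leq\pi_m-\pi_n,\qquad |g_n|_k^2\leq C(\pi_{N/2}-\pi_N).
\]
The sequences $a_n$ converge in norm to $a=(d_i^T\Sigma\ell)_{i\geq1}$, and $\|a\|^2=\ell^T\Sigma\ell$. Moreover $\Sigma\ell$ is the unique element of $\caln$ such that
\begin{equation}\label{eq.sigma}
\sum_i(c^Td_i)(d_i^T\Sigma\ell)=c^T\ell\quad\mbox{for all }c\in\caln .
\end{equation}
In particular, $\Sigma\ell=0$ if and only if $\ell$ is orthogonal to $\caln$.
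\end{lemma}

\begin{proof}
The first relation is $g_n^TB_ng_n=\pi_n$. Expanding gives
\[
(g_m-g_n)^TB_m(g_m-g_n)+g_n^T(B_n-B_m)g_n=\pi_m-\pi_n .
\]
The left side is at least $\|a_n-a_m\|^2$. For $m=N/2$ it is also at least $g_n^T(G_k-G_{k-1})g_n\geq(1-1/\rho)|g_n|_k^2$. Hence $a_n$ is Cauchy and $|g_n|_k\to0$, which gives the statements about $a$.

Letting $n\to\infty$ in $g_n^TB_mg_n\leq\pi_n$ shows that $(\Sigma\ell)^TB_m\Sigma\ell$ is bounded in $m$. Since $G_k$ grows geometrically, $\Sigma\ell\in\caln$. For $c\in\caln$ we have $c^T\ell=c^TB_ng_n=\sum_i(c^Td_i)a_n(i)$, and \eqref{eq.sigma} follows in the limit. Uniqueness holds because $\sum_i(c^Td_i)^2\geq c^TB_{n_0}c>0$ for nonzero $c\in\caln$.
\end{proof}

\begin{lemma}\label{lem.fixed}
We have $\tb_n\to\sum_i\Sigma d_iu_i$ a.s. The variables
\[
Z_m=\sup_{n\geq m}\|B_m^{1/2}\tb_n\|,\qquad m\geq n_0,
\]
are bounded in $L_r$. If $\pi_n\to0$ and $\kappa>1/r$, then $\ell^T\tb_n=o(\pi_n^{1/2}|\log\pi_n|^\kappa)$ a.s.
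\end{lemma}

\begin{proof}
By \eqref{eq.transform} and Lemma \ref{lem.weights}, inequality \eqref{eq.moricz} applies to a constant multiple of $\ell^T\tb_n$. So $\ell^T\tb_n$ converges a.s., and its limit is its $L_r$ limit $\sum_ia(i)u_i$. Also
\[
\Big\|\sup_{n\geq m}|\ell^T\tb_n|\Big\|_r\leq C(\ell^TB_m^{-1}\ell)^{1/2},
\]
with $C$ independent of $\ell$. Taking for $\ell$ the columns of $B_m^{1/2}$ bounds $Z_m$. Finally, $M_i=\sup\{|\ell^T\tb_n|:\pi_n\leq e^{-i}\}$ satisfies $\|M_i\|_r\leq Ce^{-i/2}$. Thus $\sum_i(e^{i/2}i^{-\kappa}M_i)^r<\infty$ a.s., which gives the rate.
\end{proof}

The next lemma controls the interaction of the feedback term with the errors. The Cauchy--Schwarz inequality does not suffice for its last bound, because the maximum of $\|D_n\tb_n\|$ over a block need not be bounded in probability.

\begin{lemma}\label{lem.cross}
There are variables $U_k\geq1$, bounded in $L_r$, such that a.s.\ for all large $k$, all $n$ in block $k$ and all $c$,
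\[
|\tb_n|_k\leq U_k,\qquad |(V_nc)^Tu|\leq\Xi_k^2U_k|c|_k,\qquad |(V_nc)^TD_n\tb_n|\leq\Xi_kU_k|c|_k .
\]
\end{lemma}

\begin{proof}
It suffices to find such a variable for each bound separately. For the first, take $Z_{N/2+1}$.

For the second, let $w_i=(G_k^{1/2})^+v_i$, using the Moore--Penrose inverse, and let $s_i=1+\sum_{j\leq i}\|w_j\|^2$. Then $\sum_i\|w_i\|^2/s_i^2\leq1$. By \eqref{eq.transform}, $M=\max_{n\leq N}\|\sum_{i\leq n}w_iu_i/s_i\|$ satisfies $\|M\|_r\leq C$. Summation by parts gives $\|\sum_{i\leq n}w_iu_i\|\leq2s_NM$. By (A3) with $j=0$ we have $v_i=G_k^{1/2}w_i$ for $i\leq N$, and $s_N\leq1+p\,\Xi_k^2$. The second bound follows.

For the third, let $J\leq k$ be the largest generation allowed in (A3). For $0\leq j\leq J$ let $m_j$ be the largest multiple of $N2^{-j}$ not exceeding $n$, and put $m_{-1}=0$. Each $I=(m_{j-1},m_j]$ is either empty or an interval of generation $j$ with $m_j\geq N/2$. In the latter case
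\[
|(V_Ic)^TD_I\tb_n|\leq\Xi_k2^{-j\theta}|c|_k\,Z_{m_j}.
\]
As $n$ varies over the block, $m_j$ takes at most $2^j$ such values. So the maximum of $Z_{m_j}$ has $L_r$ norm at most $C2^{j/r}$. These terms sum to the required bound, since $\theta>1/r$.

The remaining interval $(m_J,n]$ is empty if $J=k$. Otherwise it lies in an interval of generation $J$, and contributes at most $\Xi_k2^{-J\theta}|c|_k\|B_n^{1/2}\tb_n\|$. Divide the block into runs on which $\lfloor\log_2\det B_n\rfloor$ is constant. There are at most $C\log(e+\tr B_N)\leq C2^{J+1}$ runs. If the run containing $n$ starts at $m$, the eigenvalues of $B_m^{-1}B_n$ are at least $1$ and have product at most $2$. Hence $B_n\preceq2B_m$ and $\|B_n^{1/2}\tb_n\|\leq\sqrt2Z_m$. The maximum over the block therefore has $L_r$ norm at most $C2^{J/r}$, which is absorbed by $2^{-J\theta}$.
\end{proof}

We next show that the weights $a_n$ are nearly orthogonal to the feedback term. Put $\varpi_j=\pi_{2^j}$ for $j\geq k_0$, and $\varpi_{k_0-1}=e\,\varpi_{k_0}$. Recall that $\Xi_k=\Lambda Y_k$, and define
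\[
\Delta_j=\varpi_{j-1}-\varpi_j,\qquad
\delta_k^2=\sum_{j=k_0}^k\rho^{-(k-j)/2}\Delta_j,\qquad
\bar Y_k^2=\sum_{j=k_0}^k\rho^{-(k-j)/2}Y_j^2 .
\]
Then $\sum_k\delta_k^2<\infty$, and $\bar Y_k\geq Y_k$ is bounded in every $L_s$. For $n$ in block $k$, let $\Theta_n$ be the least number such that
\[
|g_n|_k\leq\Theta_n \qquad\mbox{and}\qquad |a_n^TV_nc|\leq\Theta_n|c|_k\quad\mbox{for all }c.
\]

\begin{lemma}\label{lem.theta}
There is a finite random variable $\Lambda'$ such that, a.s.\ for all large $k$ and all $n$ in block $k$,
\[
\Theta_n\leq\Lambda'\,\bar Y_k\min(\delta_k,\pi_n^{1/2}).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem.weights} gives $|g_n|_k\leq C\min(\delta_k,\pi_n^{1/2})$. With (A3) it also gives $|a_n^TV_nc|\leq\Xi_k\pi_n^{1/2}|c|_k$. For the remaining bound write
\[
a_n=a_{n_0}+\sum_{j=k_0+1}^{k}\big(a_{\min(2^j,n)}-a_{2^{j-1}}\big).
\]
Count $a_{n_0}$ as the term $j=k_0$. The $j$th term is supported in $[1,2^j]$ and has norm at most $\Delta_j^{1/2}$.

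Let $k_1$ be the random index from which (A3) holds. Apply (A3) at index $\max(j,k_1)$ and use the geometric growth in (A2). For $k\geq k_1$ and $j\leq k$ this gives
\[
\|V_{2^j}c\|\leq\Lambda''\,Y_j\,\rho^{-(k-j)/2}|c|_k,\qquad \Lambda''=\Lambda Y_{k_1}\rho^{k_1/2}.
\]
Sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\begin{proof}
Let $n$ be in block $k$, with $k$ large, and drop these subscripts. Write $\|c\|_B^2=c^TBc=\|Dc\|^2+|c|^2$. By (A3) and (A4), $\|Vc\|\leq\Xi|c|$ and $|c|\leq\Xi\|Xc\|$. Hence $\|Dc\|\leq2\Xi^2\|Xc\|$, and
\begin{equation}\label{eq.compare}
B\preceq5\,\Xi^4A,\qquad \|Xc\|\leq2\,\Xi\|c\|_B .
\end{equation}
In particular $A$ is nonsingular. Since $B-A=G-D^TV-V^TX$, for every $h$ we have
\begin{equation}\label{eq.difference}
|g^T(B-A)h|\leq|g|\,|h|+|a_n^TVh|+\|Vg\|\,\|Xh\|\leq4\,\Xi^2\Theta\|h\|_B .
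\end{equation}

Put $f=b_n-\beta-\tb$. Since $D^T(u-D\tb)=G\tb$, the normal equations become
\[
Af=\zeta-D^TV\tb,\qquad\mbox{where}\quad \zeta=G\tb+V^T(u-D\tb-V\tb).
\]
By Lemma \ref{lem.cross}, $|c^T\zeta|\leq4\,\Xi^2U|c|$ for all $c$. Multiplying the normal equations by $f^T$ and by $g^T$ gives
\[
f^TAf\leq5\,\Xi^2U\|f\|_B,\qquad |g^TAf|\leq5\,\Xi^2U\Theta .
\]
The first bound and \eqref{eq.compare} yield $\|f\|_B\leq25\,\Xi^6U$. Now $\ell^Tf=g^TAf+g^T(B-A)f$, so \eqref{eq.difference} gives $|\ell^Tf|\leq C\,\Xi^8U\Theta$. By Lemma \ref{lem.theta}, almost surely
\begin{equation}\label{eq.key}
\ell^T(b_n-\beta-\tb_n)=O\big(R_k\min(\delta_k,\pi_n^{1/2})\big),\qquad R_k=\bar Y_k^9U_k .
\end{equation}
By H\"older's inequality, $R_k$ is bounded in $L_t$ for every $t<r$. Taking $t=2$ gives $\sum_k\delta_k^2R_k^2<\infty$ a.s., so the right side of \eqref{eq.key} tends to zero. Statement (ii) now follows from Lemmas \ref{lem.weights} and \ref{lem.fixed}.

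For (i), take $h=A^{-1}\ell$. By \eqref{eq.compare}, $\|h\|_B^2\leq5\,\Xi^4h^T\ell\leq5\,\Xi^4\pi_n^{1/2}\|h\|_B$. Then \eqref{eq.difference} gives
\[
\ell^T(A^{-1}-B^{-1})\ell=g^T(B-A)h=O(R_k\delta_k)\to0 .
\]
Finitely many vectors $\ell$ determine a symmetric matrix, so (i) holds.

For (iv), the limit of $\ell^T(b_n-\beta)$ is zero if $\Sigma\ell=0$. Otherwise it has variance at least $\sigma^2\ell^T\Sigma\ell>0$. The equivalences follow from (i) and Lemma \ref{lem.weights}.

It remains to prove (iii). Put $\lambda_j=\log(\varpi_{k_0-1}/\varpi_j)$ and $\tau_j=\lambda_j-\lambda_{j-1}$, so that $\lambda_{k_0}=1$. Choose $t\in[2,r)$ with $\kappa t>1$. For $n$ in block $k$ we have $\pi_n\geq\varpi_k$ and $\log(\varpi_{k_0-1}/\pi_n)\geq\lambda_{k-1}$. By \eqref{eq.key}, the $L_t$ bound on $R_k$, and Lemma \ref{lem.fixed}, it suffices to show that
\begin{equation}\label{eq.ratesum}
\sum_{k>k_0}\min(1,\delta_k^2/\varpi_k)\,\lambda_{k-1}^{-\kappa t}<\infty .
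\end{equation}

Let $\eta=\frac14\log\rho$. Call $k$ \emph{steep} if $\lambda_k-\lambda_{j-1}>\eta(k-j+1)$ for some $j\in[k_0,k]$. Choosing such intervals $[j,k]$ from right to left covers the steep indices up to $K$ by disjoint intervals. Hence there are at most $\lambda_K/\eta$ of them. The $i$th steep index therefore has $\lambda_{k-1}\geq\eta(i-1)$, and the steep indices contribute a finite sum to \eqref{eq.ratesum}.

If $k$ is not steep, then $\Delta_j\leq\tau_j\varpi_{j-1}\leq\tau_je^{\eta(k-j+1)}\varpi_k$ and $\lambda_j\leq\lambda_k\leq(1+\eta)\lambda_{k-1}$ for $k_0\leq j\leq k$. These indices contribute at most
\[
C\sum_k\sum_{j\leq k}e^{-\eta(k-j)}\tau_j\lambda_j^{-\kappa t}\leq C\sum_j\tau_j\lambda_j^{-\kappa t}\leq C\Big(1+\int_1^\infty x^{-\kappa t}dx\Big)<\infty . \qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm.linear} and \ref{thm.arx}}

In the next three lemmas we assume (B1)--(B3). Put $v_n=x_n-d_n$, $G_k=NW_N$ and $\Gamma_L=\sum_{i\leq L}W_i$. Then
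\begin{equation}\label{eq.gamma}
(L/2)\,W_{\lceil L/2\rceil}\preceq\Gamma_L\preceq LW_L .
\end{equation}
By (B1), $\sigma^2\Gamma_n\preceq E[V_n^TV_n]\preceq C\Gamma_n$. With (B3) this gives
\begin{equation}\label{eq.mean}
C^{-1}B_n\preceq E[A_n]\preceq CB_n\quad\mbox{for large }n.
\end{equation}
Thus (A2) holds with $\rho=2$. We write $\|\cdot\|_F$ for the Frobenius norm, and $c_0,c_1,\ldots$ for positive constants.

\begin{lemma}\label{lem.upper}
There are events $\Omega_k$ with $\sum_kP(\Omega_k^c)<\infty$, and variables $Y_k\geq1$ bounded in every $L_s$, such that $V_N^TV_N\preceq Y_k^2G_k$ on $\Omega_k$. If (B4) holds, then so does (A3).
\end{lemma}

\begin{proof}
For $i\leq N$ the vector $v_i$ lies in the range of $G_k$. Let $w_I$ be the concatenation of the vectors $(G_k^{1/2})^+v_i$, $i\in I$. Then $V_I^TV_I\preceq\|w_I\|^2G_k$. Since $\sum_{i<N}\|(G_k^{1/2})^+H_i\|_F^2\leq p/N$, for $I$ of generation $j$ we can write
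\[
w_I=\sum_{i<N}K_i\eps_i,\qquad \sum_i\|K_i\|_F^2\leq p\,2^{-j},\qquad \|K_i\|_F^2\leq p/N,
\]
with nonrandom $K_i$.

Fix $\alpha\in(1/r,1/2)$ and let $\Omega_k=\{\max_{i\leq N}\|\eps_i\|\leq N^\alpha\}$. Then $P(\Omega_k^c)\leq CN^{1-\alpha r}$, which is summable in $k$. Define $w_I'$ by replacing $\eps_i$ with $\eps_i'=\eps_iI\{\|\eps_i\|\leq N^\alpha\}$, so that $w_I'=w_I$ on $\Omega_k$. We have
\[
\|E[\eps_i'\mid\calf_{i-1}]\|\leq CN^{-\alpha(r-1)}\leq CN^{-1/2}.
\]
By the Cauchy--Schwarz inequality, the conditional means contribute at most $C2^{-j/2}$ to $w_I'$. Applying \eqref{eq.rosenthal} to the rest gives
\begin{equation}\label{eq.truncated}
\|w_I'\|_s\leq C_s\big(2^{-j/2}+N^{\alpha-1/2}\big)\quad\mbox{for all }s.
\end{equation}
The case $j=0$ proves the first statement.

Now assume (B4). If $r>4$, take $\alpha=\theta'=1/4$. If instead $d_n$ grows polynomially, so does $\tr B_N$, by (B3). The generations in (A3) then satisfy $2^j\leq Ck$, and we take $\theta'=1/2$. In both cases $\theta'>1/r$, and \eqref{eq.truncated} is at most $C_s2^{-j\theta'}$ for all the generations in (A3). Fix $\theta\in(1/r,\theta')$. Summing over those generations, the variable $\sum_j2^{j\theta}\max_I\|w_I'\|$ has $L_s$ norm at most $C_s\sum_j2^{j(\theta-\theta'+1/s)}$. This is bounded in $k$ for all large $s$, which proves (A3).
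\end{proof}

To prove (A4) we must show that no choice of inputs can cancel the feedback term. For $c\in\real^p$, let $K_L$ be the $L\times Lm$ matrix whose $(i,j)$ block is $c^TH_{i-j}$ for $i>j$ and zero otherwise. Then $\|K_L\|_F^2=c^T\Gamma_Lc$.

\begin{lemma}\label{lem.rank}
There are $c_0>0$ and $L_0$, independent of $c$, such that $\|K_L-T\|_F\geq c_0\|K_L\|_F$ whenever $L\geq L_0$ and $T$ has rank at most $p$.
\end{lemma}

\begin{proof}
We may assume $K_L\neq0$. Let $K'=K_{\lfloor L/(p+1)\rfloor}$, and let $s$ be its largest singular value. By (B3) and \eqref{eq.gamma}, $\|K'\|_F\geq C^{-1}\|K_L\|_F$ for large $L$.

If $s^2\leq\|K'\|_F^2/(2p)$, then $K'$ is at distance at least $\|K'\|_F/\sqrt2$ from the matrices of rank at most $p$. The claim follows because $K'$ is a submatrix of $K_L$.

Otherwise, observe that $K_L$ is block lower triangular, with $p+1$ consecutive diagonal blocks equal to $K'$. Place the leading left and right singular vectors of $K'$ in each of these blocks. This gives matrices $O_1$ and $O_2$, each with $p+1$ orthonormal columns, such that $O_1^TK_LO_2$ is triangular with all diagonal entries $s$. Its determinant is $s^{p+1}$, so its least singular value is at least $s^{p+1}/\|K_L\|_F^p\geq C^{-1}\|K_L\|_F$. Since $O_1^TTO_2$ is singular, the claim follows again.
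\end{proof}

We also need a small ball estimate. Let $h$ be $\calf_n$-measurable, and let $T_i$, $i>n$, be nonrandom matrices with $\sum_i\|T_i\|_F^2=w^2<\infty$. Given $\calf_n$, the vector $S=h+\sum_{i>n}T_i\eps_i$ has second moment at least $\|h\|^2+\sigma^2w^2$. By \eqref{eq.rosenthal} its conditional $L_r$ norm is at most $\|h\|+Cw$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq.pz}
P(\|S\|\geq\sigma w/2\mid\calf_n)\geq c_1,
\end{equation}
where $c_1$ depends only on the constants in (B1).

\begin{lemma}\label{lem.lower}
Condition (A4) holds for some moderate sequence.
\end{lemma}

\begin{proof}
We may assume that $G_k\neq0$ for large $k$. Let $\varrho(c)$ be the distance from $V_{N/2}c$ to the column space of $D_{N/2}$. This is a seminorm, with $\varrho(c)\leq\|X_{N/2}c\|$ and $\varrho(c)\leq\|V_Nc\|$. It vanishes on the null space of $G_k$. It suffices to bound $1/\varrho_k$ by a moderate sequence, where $\varrho_k=\min\{\varrho(c):|c|_k=1\}$.

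Take $L_0$ to be a large power of two. Let $M\leq M_k=N/(2L_0)$ be a power of two, and divide $\{1,\ldots,N/2\}$ into $M$ intervals $I$ of length $L$. Fix $c$ with $|c|_k=1$. By (B3) and \eqref{eq.gamma}, $\|K_L\|_F\geq C^{-1}M^{-\nu}$ for a constant $\nu>0$.

Let $Q_I$ project onto the orthogonal complement of the column space of $D_I$. Then $\varrho(c)\geq\|Q_IV_Ic\|$ for each $I$. Also $V_Ic=h+K_L\eps_I$, where $\eps_I$ collects the errors in $I$ and $h$ is determined before $I$ begins. Since $K_L-Q_IK_L$ has rank at most $p$, Lemma \ref{lem.rank} gives $\|Q_IK_L\|_F\geq c_0\|K_L\|_F$. Applying \eqref{eq.pz} to the intervals in turn yields
\[
P\big(\varrho(c)<2c_2M^{-\nu}\big)\leq(1-c_1)^M .
\]

Modulo the null space of $G_k$, the sphere $|c|_k=1$ has a net of mesh $c_2M^{-\nu-1}$ with at most $CM^{p(\nu+1)}$ points. On $\Omega_k\cap\{Y_k\leq M\}$ the seminorm $\varrho$ is $M$-Lipschitz with respect to $|\cdot|_k$. Therefore, for every $s$,
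\[
P\big(\Omega_k\cap\{\varrho_k<c_2M^{-\nu}\}\big)\leq P(Y_k>M)+CM^{p(\nu+1)}(1-c_1)^M\leq C_sM^{-s}.
\]
It follows that $I\{\Omega_k\}\min(1/\varrho_k,\,M_k^\nu/c_2)$ is bounded in every $L_s$. Taking $M=M_k$, the Borel--Cantelli lemma shows that this variable equals $1/\varrho_k$ for all large $k$, a.s.
\end{proof}

\subsection{Proof of Theorem \ref{thm.linear}}

\begin{proof}
The product of two moderate sequences is moderate, so Lemmas \ref{lem.upper} and \ref{lem.lower} allow us to apply Theorem \ref{thm.main}. The descriptions of $\caln$ and $\pi_n$ follow from \eqref{eq.mean}.

Suppose $H_j=C_1F^{j-1}C_2$, where $F$ has spectral radius at most one. Every coordinate of $c^TH_j$ has the form
\[
h_j=h_j^0+\sum_{\mu,a}\omega_{\mu,a}\,j^a\mu^j .
\]
Here $(\mu,a)$ ranges over a fixed finite set with $|\mu|=1$ and integer $a\geq0$, and $h^0$ lies in a fixed finite dimensional space of geometrically decaying sequences.

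Take an orthonormal basis of that space, together with the sequences $n^{-a-1/2}j^a\mu^j$. Their Gram matrix over $1\leq j<n$ converges to a block diagonal matrix. One block is the identity, and for each $\mu$ there is a Hilbert matrix with entries $1/(a+a'+1)$. The limit is positive definite. Hence for large $n$, uniformly in $c$, the sum $\sum_{j<n}|h_j|^2$ is within constant factors of
\[
\|h^0\|^2+\sum_{\mu,a}|\omega_{\mu,a}|^2n^{2a+1}.
\]
This proves (B3).
\end{proof}

\subsection{Proof of Theorem \ref{thm.arx}}

\begin{proof}
Consider first (i) and (ii). Let $F$ be the companion matrix of the autoregression and $e_1$ the first unit vector. Then (B2) holds with $H_j=(F^{j-1}e_1,0)$, because $e_1,Fe_1,\ldots,F^{q-1}e_1$ is a basis of $\real^q$ and the inputs have full rank. If $z_n$ grows polynomially, so does $d_n$. Thus Theorem \ref{thm.linear} applies, and
\[
\caln=\Big\{(0,c):\sum_i(c^Tz_i)^2<\infty\Big\}.
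\]
Compare \eqref{eq.sigma} with the same characterization for the fixed design $z_i$. This shows that $\Sigma$ is block diagonal with blocks $0$ and $\Sigma_z$, which proves \eqref{eq.arxlimit}.

For (iii) we may assume that the model is explosive. As in \cite{lw83}, factor the autoregressive polynomial as $\psi\chi$, where $\psi$ contains the $q'$ factors with $|\mu_j|>1$. Let $\lag$ be the lag operator, and put $t_n=\psi(\lag)y_n$ and $w_n=\chi(\lag)y_n$. The two factors have no $\mu_j$ in common. So a fixed nonsingular transformation of the lagged responses turns the regressors into $(x_n',s_n)$, where
\[
x_n'=(t_{n-1},\ldots,t_{n-q+q'},z_n),\qquad s_n=(w_{n-1},\ldots,w_{n-q'}).
\]
Here $x_n'$ is the regressor of the nonexplosive model $\chi(\lag)t_n=\gamma^Tz_n+u_n$.

Now let $F$ be the companion matrix of $\psi$. Then $s_{n+1}=Fs_n+e_1(\gamma^Tz_n+u_n)$, and $\|F^{-n}\|\leq Ce^{-c_3n}$. Write $e^{o(n)}$ for any quantity whose norm is a.s.\ subexponential. Since $u_n=O(n)$ a.s., we have $x_n'=e^{o(n)}$ and
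\[
s_n=F^n\xi+e^{o(n)},\qquad \xi=F^{-1}s_1+\sum_{i\geq1}F^{-i-1}e_1(\gamma^Tz_i+u_i).
\]

We claim that $\xi$ is a.s.\ a cyclic vector for $F$. Since $e_1$ is cyclic, each eigenvalue $\mu$ has just one left eigenvector $\omega$ up to scale, and we may take $\omega^Te_1=1$. Then $\omega^T\xi$ is a constant plus $\sum_i\mu^{-i-1}u_i$. By \eqref{eq.pz}, $P(\omega^T\xi\neq0\mid\calf_n)\geq c_1$ for all $n$. L\'evy's zero--one law gives $\omega^T\xi\neq0$ a.s., which proves the claim. Hence $\xi=Qe_1$ for a random nonsingular $Q$ that is a polynomial in $F$, and $Q^{-1}s_n=F^ne_1+e^{o(n)}$.

For $i\leq n$, let $\bar X$ have rows $(x_i',F^{i-n}e_1)$ and let $\hat X$ have rows $(x_i',F^{-n}Q^{-1}s_i)$. The matrix $\hat X$ is the actual design after a transformation of its last $q'$ columns. We have
\[
\|\bar X\|\leq e^{o(n)},\qquad \|\hat X-\bar X\|\leq e^{-c_3n+o(n)} .
\]
Theorem \ref{thm.linear} applies to the regressors $(x_i',F^ie_1)$, since $r>4$. No nonzero linear functional of $F^ie_1$ is subexponential, so $\caln$ again consists only of the square summable combinations of the $z_i$. Hence, when $u$ is regressed on $\bar X$, the coefficients of $x'$ converge a.s.\ to $(0,\sum_i\Sigma_zz_iu_i)$. The theorem also shows that $\sum_{i\leq n_1}x_i'x_i'^T$ is nonsingular for some random $n_1$.

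For $c=(c',c'')$, the first $n_1$ rows and the last $q'$ rows of $\bar X$ give, respectively,
\[
\|c'\|=O\big(\|\bar Xc\|+e^{-c_3n}\|c''\|\big),\qquad \|c''\|=O\big(\|\bar Xc\|+e^{o(n)}\|c'\|\big).
\]
So the least singular value of $\bar X$ is at least $e^{-o(n)}$. It follows that the coefficients from regressing $u$ on $\bar X$ and on $\hat X$ are $e^{o(n)}$, and that they differ by at most $e^{-c_3n+o(n)}$. Undoing the column transformation multiplies the last $q'$ coefficients by $(F^{-n}Q^{-1})^T$, so these tend to zero. This proves \eqref{eq.arxlimit}.

In all three cases, the limit of $\ell^T(\hat\gamma_n-\gamma)$ is zero if $\Sigma_z\ell=0$ and has positive variance otherwise. This gives the last statement.
\end{proof}

\section{Proofs of Theorems \ref{thm.explosive} and \ref{thm.tails}}

\subsection{Proof of Theorem \ref{thm.explosive}}

\begin{proof}
Define $\psi$, $\chi$, $q'$ and $w_n$ as above. Let the coordinates of $z_n$ be a basis of the real solutions of $\psi(\lag)z_n=0$. Every nonzero solution is unbounded, so $\Sigma_z=0$. Put
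\[
\psi^*(s)=\prod_{|\mu_j|>1}(1-s/\bar\mu_j).
\]
The ratio $|\psi^*/\psi|$ is constant on the unit circle.

Extend $u_n$ to an i.i.d.\ sequence on all the integers, and let $\tilde w$ be the stationary solution of $\psi(\lag)\tilde w_n=u_n$. Then $u_n^*=\psi^*(\lag)\tilde w_n$ is a Gaussian sequence with constant spectral density, so it is i.i.d. The zeros of $\psi^*$ lie outside the unit circle, so $\tilde w_n$ is a function of $u_i^*$, $i\leq n$.

The difference $w_n-\tilde w_n$ solves the homogeneous recursion for $n\geq1$, with initial values $-\tilde w_0,\ldots,-\tilde w_{1-q'}$. Applying $\psi^*(\lag)$ to it gives another solution. Consequently
\[
\psi^*(\lag)\chi(\lag)y_n=\gamma^{*T}z_n+u_n^*,\qquad n\geq1,
\]
where $\gamma^*$ is a function of those initial values, and so is independent of $u_1^*,u_2^*,\ldots$.

Given $\gamma^*$, the same data thus follow a nonexplosive model with Gaussian errors. By Theorems \ref{thm.linear} and \ref{thm.arx}, $A_n^{-1}\to0$ and $\hat\phi_n$ converges a.s.\ to the autoregressive coefficients of $\psi^*\chi$. These differ from $\phi$.
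\end{proof}

\subsection{Proof of Theorem \ref{thm.tails}}

\begin{proof}
Take $\gamma=(1,0,0)^T$ and $y_0=u_0=0$. We choose integers $N_k$ recursively, with $N_0=2$ and $N_k>t_k=N_{k-1}+2$. Set
\[
z_{t_k-1}=(N_k^{1/2},0,0)^T,\qquad z_{t_k}=(0,1,0)^T,\qquad k\geq1.
\]
At all other times, which we call \emph{ordinary}, set $z_n=(0,0,2^n)^T$. The three inputs have disjoint supports and infinite sums of squares, so $\Sigma_z=0$, and therefore $B_n^{-1}\to0$.

Weak consistency holds for any such choice. Inequality \eqref{eq.compare} uses only Lemma \ref{lem.lower} and the first part of Lemma \ref{lem.upper}, and neither requires (B4). It gives
\[
\|B_n^{1/2}(b_n-\beta)\|\leq O_P(1)\,\|B_n^{-1/2}X_n^Tu\|,
\]
and the last factor is bounded in $L_2$ by \eqref{eq.mean}.

Now fix $k$ and $N_1,\ldots,N_{k-1}$. In the rest of the proof $N$ denotes a candidate for $N_k$, and $O(1)$ denotes a bound by a finite random variable not depending on $N$ or $n$. Suppose that $t_k<n\leq N$ and $\|b_n-\beta\|\leq k$. Let $\hat u_i$, $i\leq n$, be the residuals of the fit at time $n$.

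The residuals at times $t_j-1$ and $t_j$, $j<k$, are $O(1)$. The normal equations for the first two inputs read
\[
\sum_{j\leq k}N_j^{1/2}\hat u_{t_j-1}=0,\qquad \sum_{j\leq k}\hat u_{t_j}=0 .
\]
So $\hat u_{t_k-1}$ and $\hat u_{t_k}$ are $O(1)$ as well. The lagged response at time $t_k$ is $N^{1/2}+u_{t_k-1}$, and it follows that $\hat\phi_n=O(N^{-1/2})$.

Let $\sum'$ denote summation over ordinary times $i\leq n$. At these times the lagged response is $u_{i-1}$, so its normal equation gives $\sum'u_{i-1}\hat u_i=O(N^{1/2})$. The normal equation for the third input is $\sum'2^i\hat u_i=0$. Using it to eliminate the coefficient of that input, we obtain
\begin{equation}\label{eq.tails}
\left|\sum\nolimits'u_{i-1}u_i-\frac{\big(\sum'2^{i-n}u_{i-1}\big)\big(\sum'2^{i-n}u_i\big)}{\sum'4^{i-n}}\right|
\leq O(N^{1/2})+O(N^{-1/2})\sum_{i\leq N}u_i^2 .
\end{equation}
The right side is $O_P(N^{1/2})$. By Doob's inequality so is $\sum'u_{i-1}u_i$, uniformly in $n\leq N$.

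Let $t\to\infty$ along values for which $t^4P(|u_1|>t)\to\infty$, and take
\[
N=\big\lceil t^2P(|u_1|>t)^{-1/2}\big\rceil .
\]
Then $NP(|u_1|>t)\to\infty$ and $N^{1/2}=o(t^2)$. Let $\tau$ be the first $i>t_k$ with $|u_i|>t$, so that $P(\tau<N)\to1$. Given $\tau$, each $u_i$ with $i\neq\tau$ has absolute mean at most $E|u_1|$.

Hence, for $n=\tau+1$, the two factors in the numerator of \eqref{eq.tails} are $u_\tau+O_P(1)$ and $u_\tau/2+O_P(1)$. The denominator is at most $4/3$. The fraction therefore exceeds $t^2/4$ with probability tending to one, and \eqref{eq.tails} fails with probability tending to one.

We may thus choose $N_k$ so that $\|b_n-\beta\|>k$ for some $n\in(t_k,N_k]$ with probability at least $1-2^{-k}$. Later choices do not affect this event. The Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
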